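# Mixing Online Swaps Min and Max: Optimal Data Mixing for Every Hypothesis Class

Claude

*Autonomous unpublished manuscript*

**Abstract.** Medvedev, Lyu, Li and Srebro computed optimal training mixtures for tasks whose learning curves are given in advance. We derive the mixing law from the hypothesis class itself, allowing arbitrary sharing between tasks. Each shattered set defines a problem with independent power-law tasks. In the realizable setting, the minimax error of a fixed mixture is its error on the worst of these problems, up to universal constants and one extra dimension per task. Our main theorem shows that choosing the mixture online exchanges the minimum over mixtures with the maximum over shattered sets. The optimum is attained by refitting the mixture to the model's mistakes $O(\log\log N)$ times, and it can have a better scaling exponent than every fixed mixture. We also treat noisy labels, and determine when matching the test proportions is asymptotically optimal.

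## 1 Introduction

A vocabulary test will be 90% Spanish and 10% Portuguese. Each language has $m$ words of its own, and another $s$ words are common to both. You learn words by reading. How should you divide your reading?

When $s=0$ the tasks are independent, and the analysis of Medvedev et al. (2025) says to read 75% Spanish. They call such a gain from mismatched proportions **Positive Distribution Shift**. Sharing changes the answer. For worst-case word frequencies and a large budget, Section 6 gives about 86% at $s=3m$, and exactly 90% for all $s\ge 8m$.

So the best mixture depends on what the tasks have in common. Medvedev et al. postulate the learning curves, and leave general interactions between tasks open. We start from an arbitrary hypothesis class and ask for the best error achievable by any mixture and any learner.

The answer depends on one combinatorial object. For each shattered set, record how many of its points belong to each task, and let $\Pi$ be the set of these *profiles*. With test proportions $p$, and under the mild conditions of Section 2, the optimal errors for a large budget $N$ are as follows.

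| Training data | $N\times$ error, up to universal constants |
|---|---|
| The test mixture | $\max_{d\in\Pi}\sum_k d_k$ |
| The best fixed mixture | $\max_{d\in\operatorname{conv}\Pi}\big(\sum_k\sqrt{p_kd_k}\big)^2$ |
| The best online strategy | $\max_{d\in\Pi}\big(\sum_k\sqrt{p_kd_k}\big)^2$ |

The squared sum is the optimum that Medvedev et al. found for independent tasks with learning curves $d_k/n$. Thus **under optimal online mixing, a learning problem is only as hard as the hardest independent-task problem inside it.**

Sections 3 and 4 state these laws at every budget, including when the available data sources restrict the mixtures. They also give a class whose three errors decay as $N^{-1/2}$, $N^{-3/4}$ and $N^{-1}$. Section 5 turns to noisy labels. Section 6 gives an exact asymptotic law and uses it to decide when mismatch helps.

## 2 Setup

**Tasks and Loss.** The input space $\mathcal X$ is partitioned into tasks $\mathcal X_1,\dots,\mathcal X_K$, so an input identifies its task. Inputs and labels range over countable sets, such as strings. The class $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ may couple the tasks in any way. An *instance* consists of an unknown target $h^*\in\mathcal H$ and an unknown distribution $\mathcal D_k$ on each $\mathcal X_k$. A predictor $f$ has task errors $e_k(f)=\Pr_{\mathcal D_k}[f(x)\ne h^*(x)]$ and test loss $\mathcal L_p(f)=\sum_kp_ke_k(f)$, where $p$ lies in the simplex $\Delta_K$. The learner knows $\mathcal H$ and $p$, may randomize, and may output any predictor.

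**Training Distribution.** Write $\mathcal D_q=\sum_kq_k\mathcal D_k$. The available mixtures form a nonempty closed convex set $\mathcal Q\subseteq\Delta_K$. For example, if each data source is a known blend of skills, the tasks are the skills and $\mathcal Q$ is the convex hull of the sources. We allow $p\notin\mathcal Q$ and $K\gg N$.

**Minimax Errors.** Let $L_N(p,q)$ be the minimax expected test loss given $N$ labeled i.i.d. examples from $\mathcal D_q$. Put $L_N^{\rm same}=L_N(p,p)$ and $L_N^*=\inf_{q\in\mathcal Q}L_N(p,q)$. An *online* learner chooses a mixture in $\mathcal Q$ before each example, using everything seen so far. Its minimax error is $L_N^{\rm on}$. The letter $C$ and the notation $\asymp$ refer to universal constants.

**Definition 2.1 (Profiles).** Following Daniely and Shalev-Shwartz (2014), a finite $T\subseteq\mathcal X$ is *shattered* if there is a finite nonempty $B\subseteq\mathcal H|_T$ with the following property: for every $b\in B$ and $x\in T$, some $b'\in B$ differs from $b$ exactly at $x$. For binary labels this is VC shattering. Define
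$$\Pi=\Pi(\mathcal H)=\{(|T\cap\mathcal X_1|,\dots,|T\cap\mathcal X_K|):T\text{ is shattered}\}.$$
We call $\mathcal H$ *rich* if $\mathbf 1=(1,\dots,1)\in\Pi$. This holds, for instance, if each task has one fact of its own to memorize.

**Condition 2.2 (Trivial Inputs).** Each task has an input $o_k$ on which all hypotheses agree.

We assume Condition 2.2 throughout, although the upper bounds of Theorems 3.2 and 4.1 do not use it. Proposition 4.6 removes it at the price of one example per task.

## 3 Fixed Mixtures

A profile specifies an instance of the Power Law Model 3.1 of Medvedev et al., with exponent one.

**Model 3.1 (Independent Tasks of a Profile).** Given $d\in\mathbb R_{\ge0}^K$, task $k$ has error $d_k/(n_k+d_k)$ after $n_k$ examples, where $0/0=0$. The test loss is
$$\ell(d,n)=\sum_kp_k\frac{d_k}{n_k+d_k}.$$

**Theorem 3.2 (Mixing Law of a Hypothesis Class).** For all $\mathcal H,p,q$ and $N$,
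$$\tfrac18\sup_{d\in\Pi}\ell(d,Nq)\ \le\ L_N(p,q)\ \le\ 13\sup_{d\in\Pi}\ell(d+\mathbf 1,Nq).$$
If $q>0$, then also $L_N(p,q)\le\sup_{d\in\Pi}\sum_kp_kd_k/(Nq_k)$.

Since $\ell(d+\mathbf 1,n)\le\ell(d,n)+\ell(\mathbf 1,n)$, the bounds match up to constants for rich classes. For any class, they match once each $Nq_k$ exceeds the dimension of task $k$. The proof is in Appendix A.

For unrelated tasks, $\Pi$ is a box and its top corner is the only profile that matters. Sharing forces the tasks to divide their dimension among them, and the worst division depends on $q$.

## 4 Online Mixtures

For a rich class, Theorem 3.2 gives $L_N^*\asymp\inf_q\sup_d\ell(d,Nq)$. Our main result says that an online learner moves second in this game.

**Theorem 4.1 (Online Mixing Swaps Min and Max).** For all $\mathcal H,p,\mathcal Q$ and $N$,
$$\tfrac18\sup_{d\in\Pi}\min_{q\in\mathcal Q}\ell(d,Nq)\ \le\ L_N^{\rm on}\ \le\ C\sup_{d\in\Pi}\min_{q\in\mathcal Q}\ell(d+\mathbf 1,Nq).$$
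The upper bound uses only $O(\log\log N)$ changes of mixture. In particular, for rich classes,
$$L_N^{\rm on}\asymp\sup_{d\in\Pi}\min_{q\in\mathcal Q}\ell(d,Nq).$$

Without richness, the bounds agree up to constants and an additive term $C\min_q\ell(\mathbf 1,Nq)$. This term is at most $CK/N$ when $p\in\mathcal Q$.

The learner works in rounds of doubling size. A round of size $m$ improves the current predictor $f$ as follows.

1. **Find mistakes.** Let $u\in\mathcal Q$ minimize $\ell(\mathbf 1,mu)$, and draw $m$ examples from $\mathcal D_u$. Let $\hat e_k$ be the number of mistakes of $f$ on task $k$, divided by $mu_k$. Set $\hat e_k=0$ if $u_k=0$.
2. **Fit a mixture to them.** Let $r\in\mathcal Q$ maximize $\sum_kp_k\hat e_k\log r_k$.
3. **Retrain near $f$.** Draw $m$ examples from the mixture $q=(u+r)/2$, and replace $f$ by the predictor of Lemma A.2.

Steps 1 and 2 solve convex programs that do not involve $\mathcal H$. The difficulty is that the hardest profile can change whenever the mixture does. Step 3 handles this: its error bound charges a profile on task $k$ only up to a constant times the error that $f$ already has there. Appendix A gives the proof, and derives the following consequences.

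**Corollary 4.2 (Large Budgets).** Let $\mathcal H$ be rich and $\mathcal Q=\Delta_K$. The three formulas in the introduction hold once $Np_k\ge d_k$ for all $k$ and all $d\in\Pi$.

**Corollary 4.3 (Three Scaling Exponents).** Let $p_k\propto k^{-3}$ and $\mathcal Q=\Delta_K$. For each $K$ there is a binary class such that, for all $N\le K$,
$$L_N^{\rm same}\asymp N^{-1/2},\qquad L_N^*\asymp N^{-3/4},\qquad L_N^{\rm on}\asymp N^{-1}.$$

Such an advantage for online mixing requires a nonconvex set of profiles.

**Corollary 4.4 (When a Fixed Mixture Suffices).** Suppose $\mathcal H$ is rich, $\Pi$ is finite, and $\lfloor v\rfloor\in\Pi$ for every $v\in\operatorname{conv}\Pi$. Then $L_N^*\asymp L_N^{\rm on}$. The rounding condition holds for the class of all linear functions of a finite-dimensional feature map over a countable field.

There is also a limit on what any mixing strategy can gain.

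**Corollary 4.5 (Largest Possible Gain).** If $\mathcal H$ is rich and $L_N^{\rm on}\le\varepsilon$, then $L_M^{\rm same}\le C\varepsilon$ for all $M\ge N/\varepsilon$.

Hence an online exponent $\gamma$ forces a matched exponent of at least $\gamma/(1+\gamma)$. Corollary 4.3 meets this boundary. So do the memorization exponents $\alpha-1$ and $1-1/\alpha$ of Medvedev et al.

**Proposition 4.6 (No Trivial Inputs).** Drop Condition 2.2, and give the learner one extra example from each task. Then Theorems 3.2 and 4.1 hold with $\Pi$ replaced by $\bigcup_{\mathcal H'}\Pi(\mathcal H')$. Here $\mathcal H'$ ranges over the nonempty subclasses obtained by fixing the label of one input in each task.

## 5 Noisy Labels

The same profiles govern binary classification with noise. In this section $\mathcal D_k$ is any distribution on $\mathcal X_k\times\{\pm1\}$, and $\mathrm{OPT}=\inf_{h\in\mathcal H}\mathcal L_p(h)$. Let $E_N(p,q)$ be the minimax value of $\mathbb E\mathcal L_p(f)-\mathrm{OPT}$ for a fixed mixture $q$. The relevant power law now has exponent one half:
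$$\ell_{1/2}(d,n)=\sum_kp_k\sqrt{\frac{d_k}{n_k+d_k}}.$$

**Theorem 5.1 (Agnostic Mixing Law).** For every binary class and all $p,q,N$,
$$\tfrac1{10}\sup_{d\in\Pi}\ell_{1/2}(d,Nq)\le E_N(p,q)\le C\log^{3/2}(N+1)\sup_{d\in\Pi}\ell_{1/2}(d+\mathbf 1,Nq).$$

**Theorem 5.2 (Online Mixing with Noise).** With a different predictor in Step 3, the learner of Section 4 satisfies
$$\mathbb E\mathcal L_p(f)\le C\,\mathrm{OPT}+C\log^2(N+1)\sup_{d\in\Pi}\min_{q\in\mathcal Q}\ell(d+\mathbf 1,Nq).$$

Both proofs are in Appendix B.

## 6 When Is It Better to Mismatch?

Bounds up to constants cannot detect a 20% saving. We return to the realizable setting and give an exact law. Write $|v|=\sum_kv_k$.

**Theorem 6.1 (Exact Asymptotic Mixing Law).** If $\Pi$ is finite, there is a compact convex set $V$ with $\frac1{2\mathrm e}\operatorname{conv}\Pi\subseteq V\subseteq\operatorname{conv}\Pi$ such that, for all $p$ and all $q>0$,
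$$\lim_{N\to\infty}NL_N(p,q)=\max_{v\in V}\sum_k\frac{p_kv_k}{q_k}.$$

**Corollary 6.2 (Criterion for Positive Distribution Shift).** Suppose also that $p>0$ and that each task has a nontrivial input. Let $v^*$ maximize $\sum_k\sqrt{p_kv_k}$ over $V$. The limit is uniquely minimized at $q_k^*\propto\sqrt{p_kv_k^*}$. Moreover, $q^*=p$ if and only if $p$ lies in the convex set
$$\Big\{v/|v|:\ v\in V,\ |v|=\max_{v'\in V}|v'|\Big\}.$$

**Model 6.3 (Shared and Private Facts).** A hypothesis consists of $s$ shared bits and $m_k\ge1$ private bits for each task $k$. Task $k$ has a trivial input, one input reading each shared bit, and one input reading each of its private bits.

**Corollary 6.4 (Matching Can Be Optimal on an Open Set).** In Model 6.3,
$$\lim_{N\to\infty}NL_N(p,q)=\frac1{2\mathrm e}\Big(s\max_k\frac{p_k}{q_k}+\sum_km_k\frac{p_k}{q_k}\Big).$$
For $p>0$, matching minimizes this limit exactly when $p_k\ge m_k/(s+|m|)$ for all $k$. These $p$ fill a fraction $(s/(s+|m|))^{K-1}$ of the simplex.

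This gives the numbers in the introduction. Medvedev et al. show that, for fixed components and a fixed algorithm, mismatch helps for almost every $p$ unless a conservation condition holds. Their argument uses smoothness in $q$. Here the worst-case components depend on $q$, and sharing creates a corner at $q=p$. The proofs are in Appendix C.

## 7 Related Works

**Distribution Shift and Mixture Selection.** Our question and the square-root allocation come from Medvedev et al. (2025). Their transfer model adds a term independent of the mixture, whereas the shared term in Corollary 6.4 depends on it. Ye et al. (2025) fit mixing laws empirically, and Albalak et al. (2023) and Jiang et al. (2025) adjust mixtures during training. Wu et al. (2026) characterize minimax risk for linear regression with several datasets of prescribed sizes. Harding et al. (2026) study fixed sampling plans over sources with known group proportions. Their classification bounds use the dimension within a group and leave a gap of $\sqrt{K/\min_kp_k}$. For i.i.d. sampling, Theorem 5.1 is tight up to logarithms for each rich class.

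**Sampling on Demand.** Collaborative learning also chooses tasks adaptively (Blum et al., 2017; Haghtalab et al., 2025). It controls the largest task error in terms of $K$ and the overall VC dimension. That dimension does not determine the error for a given test mixture, as Corollary 4.2 shows. We know of no earlier class-by-class characterization of online mixing.

**One-Inclusion Graphs.** Our predictors build on Haussler et al. (1994). Lemma A.1 is a weighted form of the density theorem of Pabbaraju (2026). Its proof adapts his dimension count, the spanning argument of Hanneke et al. (2026), and the level-set argument of Haussler (1995). Bergam et al. (2026) use one-inclusion graphs for multi-group learning. Our lower bound adapts Ehrenfeucht et al. (1989), and the treatment of noise in Theorem 5.2 is in the spirit of Long (1999). The new steps behind Theorem 4.1 are the task-by-task localization in Lemma A.2 and its combination with the proportional-fairness inequality of Kelly (1997).

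## 8 Summary

The way shattered sets split across tasks determines how data should be mixed. A fixed mixture must serve all profiles at once, while an online learner pays only for the hardest single profile. These results are information-theoretic, concern zero-one loss, and take the worst case over the component distributions. The optimal online rate for agnostic excess risk remains open, as does the online rate of a non-rich class when the additive term dominates.

## A Proofs of the Realizable Error Rates

### A.1 A Weighted Predictor

For a pattern $y\in\mathcal Y^n$, let $y_{-i}$ omit coordinate $i$. For a set $U$ of patterns, put $U_{-i}=\{y_{-i}:y\in U\}$.

**Lemma A.1 (Weighted One-Inclusion).** Let $W\subseteq\mathcal Y^n$ and $w_1,\dots,w_n\ge0$. Let $A$ be the largest total weight of a set of coordinates shattered by $W$. There is a randomized rule for guessing $y_i$ from $(i,y_{-i})$ such that every $y\in W$ satisfies
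$$\sum_iw_i\Pr[\text{the guess at }i\text{ is wrong}]\le A.$$

*Proof.* Fix a finite nonempty $U\subseteq W$. Let $\mathcal V_T$ be the space of real functions on $U$ that depend only on the coordinates in $T$.

Suppose $U$ does not shatter $T$. Then every nonempty subset of $U|_T$ contains a pattern with no neighbor in that subset along some coordinate. Repeatedly removing such patterns lists $U|_T$ as $b^1,b^2,\dots$, with associated coordinates $i_1,i_2,\dots$. The indicator of agreeing with $b^j$ on $T\setminus\{i_j\}$ equals one at $b^j$ and zero at every later pattern. These indicators form a triangular basis of $\mathcal V_T$. Hence $\mathcal V_T\subseteq\sum_{i\in T}\mathcal V_{T\setminus\{i\}}$.

By induction, $\mathbb R^U$ has a basis $\phi_1,\dots,\phi_{|U|}$ with $\phi_j\in\mathcal V_{T_j}$ and each $T_j$ shattered. The functions with $i\notin T_j$ lie in a space of dimension $|U_{-i}|$. So at least $|U|-|U_{-i}|$ of the sets $T_j$ contain $i$, and
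$$\sum_iw_i(|U|-|U_{-i}|)\le\sum_j\sum_{i\in T_j}w_i\le A|U|.\tag{1}$$

Let $\pi$ be a finitely supported prior on $W$, with level sets $U^t=\{y:\pi(y)>t\}$. The Bayes guess at $i$ is correct with probability $\int_0^1|(U^t)_{-i}|\,dt$, and $\int_0^1|U^t|\,dt=1$. Integrating (1) bounds the weighted Bayes error by $A$. The minimax theorem proves the lemma for finite $W$.

In general, a rule is an array $\rho(i,y)\in[0,1]$ whose sum over patterns with a common $y_{-i}$ is at most one. These arrays form a compact set in the product topology. The constraints $\sum_iw_i(1-\rho(i,y))\le A$ are closed, and any finitely many are satisfiable. Therefore all are. ∎

### A.2 Retraining Near a Predictor

If $Z$ is binomial with mean $\mu$, then
$$\mathbb E(Z-2\mu)_+\le\min\{1,\mu\}.\tag{2}$$
Indeed, $(Z-2\mu)_+$ is at most $Z$ and, for $\mu>0$, at most $(Z-\mu)^2/(4\mu)$.

**Lemma A.2 (Localization).** Given a predictor $f$ and $m$ fresh examples from $\mathcal D_q$, a learner can output $f'$ with
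$$\mathbb E\mathcal L_p(f')\le\sup_{d\in\Pi}\sum_kp_k\min\Big\{4e_k(f),\frac{d_k}{mq_k}\Big\}+4\sum_kp_k\min\Big\{1,\frac1{mq_k}\Big\}.\tag{3}$$
It does not need to know the errors $e_k(f)$.

*Proof.* Tasks with $q_k=0$ are covered by the last sum, so we ignore them. Put $n=m+1$, $n_k=nq_k$ and $w_k=p_k/n_k$. Let $k(i)$ denote the task of an input $x_i$.

*Reduction to guessing.* To predict at a test input, insert it at a uniformly random position among the training inputs. Then apply a guessing rule that depends on the resulting list $x_1,\dots,x_n$. By importance weighting, the expected test loss is
$$\mathbb E\sum_{i=1}^nw_{k(i)}\mathbb 1[\text{the guess at }i\text{ is wrong}],\qquad x_1,\dots,x_n\sim\mathcal D_q\text{ i.i.d.}\tag{4}$$

*Blocks.* Fix the list, and let $W$ be the set of patterns of $\mathcal H$ on it. For a pattern $y$, let $z_k(y)$ count the positions in task $k$ where $y_i\ne f(x_i)$. Draw $\theta$ uniformly from $[0,1)$. Partition the nonnegative integers into blocks: zero is alone, and positive integers $z$ are grouped by $\lfloor\theta+\log_2z\rfloor$.

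Members of a block are within a factor two of each other. For $z\ge1$, the integers $z-1$ and $z$ lie in different blocks with probability at most $2/z$. This is trivial for $z=1$, and otherwise follows from $-\log_2(1-1/z)\le2/z$.

Let $\beta(y)$ list the blocks of $z_1(y),\dots,z_K(y)$, and put $W_\beta=\{y\in W:\beta(y)=\beta\}$.

*The rule.* Suppose position $i$, in task $k$, is hidden. The counts of the other tasks are visible, and $z_k(y)\in\{z,z+1\}$ for a visible number $z$. If these two integers lie in different blocks, guess $f(x_i)$. Otherwise $\beta(y)$ is known, and we use the rule of Lemma A.1 for $W_{\beta(y)}$, with weights $w_{k(i)}$.

*Errors in the first case.* An error requires $y_i\ne f(x_i)$, and requires $z_k(y)-1$ and $z_k(y)$ to lie in different blocks. Task $k$ has $z_k(y)$ positions with $y_i\ne f(x_i)$. The expected weight of these errors is therefore at most $2\sum_kw_k\mathbb 1[z_k(y)\ge1]$.

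*Errors in the second case.* Let $T$ be shattered by $W_{\beta(y)}$, with witness $B$. Its positions carry distinct inputs, so its profile $d$ belongs to $\Pi$. Choose $b\in B$ with the most disagreements with $f$. Then $b$ disagrees with $f$ on all of $T$, since a neighbor along a coordinate of agreement would have one more disagreement. As $b$ extends to a member of $W_{\beta(y)}$, we get $d_k\le2z_k(y)$ for every $k$. By Lemma A.1, the expected weight of these errors is at most
$$\sup_{d\in\Pi}\sum_kw_k\min\{d_k,2z_k(y)\}.$$

*Averaging.* For the true labels, $z_k$ is binomial with mean $n_ke_k$, where $e_k=e_k(f)$. We have
$$\min\{d_k,2z_k\}\le\min\{d_k,4n_ke_k\}+2(z_k-2n_ke_k)_+,$$
and the last term does not depend on $d$. Apply (2), the bound $\Pr[z_k\ge1]\le\min\{1,n_k\}$, and $n_k\ge mq_k$ to obtain (3). ∎

*Proof of the upper bounds in Theorem 3.2.* For $a,b\ge0$,
$$\min\{4,a/b\}\le\frac{5a}{a+b},\qquad\min\{1,1/b\}\le\frac2{b+1}.\tag{5}$$
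Thus (3), applied to an arbitrary $f$, gives the bound $5\sup_d\ell(d,Nq)+8\ell(\mathbf 1,Nq)$. This proves the first upper bound. For the second, use Lemma A.1 on all of $W$ in (4). ∎

### A.3 The Online Learner

Write $F(m)=\sup_{d\in\Pi}\min_{q\in\mathcal Q}\ell(d+\mathbf 1,mq)$.

**Lemma A.3 (One Round).** For every $t\ge1$, a round of size $m\ge1$ satisfies
$$\mathbb E\mathcal L_p(f')\le30tF(m)+\frac8t\mathcal L_p(f).$$

*Proof.* Condition on Step 1, and put $\hat L=\sum_kp_k\hat e_k$. The objective in Step 2 is finite at $u$, so $r_k>0$ whenever $p_k\hat e_k>0$. Its first-order condition is
$$\sum_{k:\,p_k\hat e_k>0}p_k\hat e_k\frac{s_k}{r_k}\le\hat L\qquad\text{for all }s\in\mathcal Q.\tag{6}$$

Fix $d\in\Pi$, and choose $s\in\mathcal Q$ with $\ell(d,ms)\le F(m)$. We split the first sum in (3) into two parts.

- If $s_k\le tr_k$, then $q_k\ge s_k/(2t)$. By (5), these tasks contribute at most $10t\,\ell(d,ms)\le10tF(m)$.
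- On the remaining tasks, (6) gives $\sum p_k\hat e_k\le\hat L/t$. We use $4e_k\le8\hat e_k+4(e_k-2\hat e_k)_+$.

Consequently the supremum in (3) is at most
$$10tF(m)+\frac{8\hat L}t+4\sum_kp_k(e_k-2\hat e_k)_+.\tag{7}$$

Now average over Step 1. We have $\mathbb E\hat L\le\mathcal L_p(f)$. When $e_k,u_k>0$, the estimate $\hat e_k$ is unbiased with variance at most $e_k/(mu_k)$, and $(e_k-2\hat e_k)_+\le(e_k-\hat e_k)^2/e_k$. So in all cases
$$\mathbb E(e_k-2\hat e_k)_+\le\min\{1,1/(mu_k)\}.$$
The last term of (7) therefore has expectation at most $8\ell(\mathbf 1,mu)$. Since $q\ge u/2$, the last term of (3) is at most $12\ell(\mathbf 1,mu)$. Finally, $\ell(\mathbf 1,mu)\le F(m)$ by the choice of $u$. ∎

*Proof of the upper bound in Theorem 4.1.* Start from any predictor, and run $R=\lceil\log_2\log_2(N+3)\rceil$ rounds of sizes $m_j=\lfloor N/2^{R-j+2}\rfloor$. This uses $2\sum_jm_j\le N$ examples. Rounds of size zero are skipped. They satisfy the conclusion of Lemma A.3 because $F(0)=1$.

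Termwise comparison gives $F(N)\ge1/(N+1)$, and $F(m)\le\frac{N+1}{m+1}F(N)$ for $m\le N$. Hence $F(m_j)\le F_j:=2^{R-j+2}F(N)$.

Let $\varepsilon_j$ be the expected loss after round $j$, and put $x_j=\max\{1,\varepsilon_j/F_j\}$. Lemma A.3 with $t=\sqrt{x_{j-1}}$ gives
$$x_j\le46\sqrt{x_{j-1}}.$$
As $x_0\le N+1$, it follows that $x_R\le46^2(N+1)^{2^{-R}}\le2\cdot46^2$. Thus $\varepsilon_R\le8\cdot46^2F(N)$. ∎

### A.4 Lower Bounds

We prove the lower bound of Theorem 4.1, even when the learner receives one extra example per task. Taking $\mathcal Q=\{q\}$ gives the lower bound of Theorem 3.2.

Fix a shattered set $T$ with profile $d$ and witness $B$. Sums below run over tasks with $d_k\ge1$. Let $q^*\in\mathcal Q$ minimize $\ell(d,Nq)$, with value $\ell^*$. Let $\mathcal D_k$ give each point of $T\cap\mathcal X_k$ the mass
$$\mu_k=\frac1{2(Nq_k^*+d_k)},$$
and put its remaining mass on $o_k$. Draw the target's pattern uniformly from $B$.

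For any online learner, let $\bar q$ be the expected average of its $N$ mixtures. By convexity, $\bar q\in\mathcal Q$. A point $x\in T\cap\mathcal X_k$ is seen with probability at most $\mu_k(N\bar q_k+1)$.

Condition on the labels of $T\setminus\{x\}$. The label of $x$ is then uniform on at least two values, and any transcript that omits $x$ is equally likely under each of them. So, given that $x$ is unseen, the learner errs on it with probability at least $1/2$. Its expected loss is at least
$$\tfrac12\sum_kp_kd_k\mu_k-\tfrac12\sum_kp_kd_k\mu_k^2(N\bar q_k+1).$$
The first sum equals $\ell^*/2$. First-order optimality of $q^*$ gives $\sum_kp_kd_k\mu_k^2(\bar q_k-q_k^*)\le0$. Since $d_k\ge1$, the second sum is therefore at most $\ell^*/4$. The loss is at least $\ell^*/8$.

It remains to compare the two sides of Theorem 4.1. Averaging the optimal mixtures for $d$ and for $\mathbf 1$ gives
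$$F(N)\le2\sup_d\min_q\ell(d,Nq)+2\min_q\ell(\mathbf 1,Nq).$$
For rich classes this shows that the two sides are comparable, and that
$$F(N)\le32L_N^{\rm on}.\tag{8}$$
∎

### A.5 Consequences

**Lemma A.4 (Square-Root Rule).** Let $p>0$, and let $V\subseteq\mathbb R_{\ge0}^K$ be compact and convex and contain a positive vector. Let $v^*$ maximize $\sum_k\sqrt{p_kv_k}$ over $V$, with value $S$. Then $\max_{v\in V}\sum_kp_kv_k/q_k$ has minimum $S^2$ over $\Delta_K$, attained only at $q_k^*=\sqrt{p_kv_k^*}/S$.

*Proof.* The square root has infinite slope at zero, so $v^*>0$. First-order optimality gives $\sum_k\sqrt{p_k/v_k^*}\,v_k\le S$ on $V$. Thus the value at $q^*$ is at most $S^2$. By Cauchy–Schwarz, $\sum_kp_kv_k^*/q_k\ge S^2$, with equality only at $q^*$. ∎

*Proof of Corollary 4.2.* With $q'=(p+q)/2$, the assumption on $N$ gives
$$\sum_k\frac{p_kd_k}{2Nq_k'}\le\ell(d,Nq)\le\sum_k\frac{p_kd_k}{Nq_k}.$$
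Apply Theorems 3.2 and 4.1. The first row follows by taking $q=p$, the second by Lemma A.4, and the third by Cauchy–Schwarz for each $d$. ∎

*Proof of Corollary 4.3.* Give task $k$ a trivial input, one freely labeled input, and $k^3$ special inputs. Allow every labeling in which the positively labeled special inputs all belong to one task. A maximal profile has $d_k=1+k^3$ for one $k$ and equals one elsewhere. Therefore
$$L_N(p,q)\asymp\ell(\mathbf 1,Nq)+\max_k\min\{k^{-3},1/(Nq_k)\}.$$
At $q=p$, the two terms have orders $N^{-2/3}$ and $N^{-1/2}$.

Put $M=\lceil N^{1/4}\rceil$. Every $q$ has $q_k\le1/M$ for some $k\le M$, so its error is at least of order $N^{-3/4}$. Let $u_k\propto k^{-3/2}$, so that $\ell(\mathbf 1,Nu)\le C/N$. Averaging $u$ with the uniform distribution on the first $M$ tasks attains $N^{-3/4}$.

For a single maximal profile, average $u$ with the point mass on its large task. This gives error at most $C/N$. Theorem 4.1 and $\ell(\mathbf 1,Nq)\ge1/(N+1)$ yield $L_N^{\rm on}\asymp1/N$. ∎

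*Proof of Corollary 4.4.* The function $\ell(v+\mathbf 1,Nq)$ is continuous, concave in $v$ and convex in $q$. Also $v+\mathbf 1\le2(\lfloor v\rfloor+\mathbf 1)$. By Theorem 3.2 and the minimax theorem,
$$L_N^*\le13\max_{v\in\operatorname{conv}\Pi}\min_q\ell(v+\mathbf 1,Nq)\le26F(N).$$
Now use (8).

For linear functions, a set is shattered exactly when its feature vectors are independent. By the theorem of Rado (1942), a nonnegative integer vector $d$ is then a profile exactly when, for every set $J$ of tasks, $\sum_{k\in J}d_k$ is at most the rank of their features. These inequalities survive convex combinations and rounding down. ∎

*Proof of Corollary 4.5.* For any $q$, the tasks with $p_k<\varepsilon q_k$ have total test mass at most $\varepsilon$. Every other task has $Mp_k\ge Nq_k$. So $\ell(d+\mathbf 1,Mp)\le\ell(d+\mathbf 1,Nq)+\varepsilon$. Minimize over $q$, take the supremum over $d$, and apply Theorem 3.2 and (8). ∎

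*Proof of Proposition 4.6.* For the upper bounds, run the learners on the subclass consistent with the extra examples. For the lower bounds, each $\mathcal H'$ satisfies Condition 2.2, and Section A.4 already allows for the extra examples. ∎

## B Proofs for Noisy Labels

### B.1 Proof of Theorem 5.1

*Lower bound.* Fix a shattered set $T$ with profile $d$, and draw independent uniform signs $b_x$ for $x\in T$. If $d_k\ge1$, let task $k$ be uniform on $T\cap\mathcal X_k$, with label mean $\gamma_kb_x$, where $\gamma_k=\frac12\sqrt{d_k/(Nq_k+d_k)}$. Give the other tasks uniformly random labels. The class contains a Bayes classifier.

Flipping one sign in task $k$ changes the law of the sample by KL divergence at most $(Nq_k/d_k)\frac83\gamma_k^2\le\frac23$. By Pinsker's inequality, each sign is misidentified with probability at least $1/5$. Each such mistake costs $p_k\gamma_k/d_k$, and summing gives the bound.

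*Upper bound.* Put $n_k=Nq_k$ and $G=\sup_d\ell_{1/2}(d+\mathbf 1,Nq)$. Tasks with $n_k<1$ have test mass at most $\sqrt2G$, and we give their examples weight zero. Give every other example weight $w_i=p_{k(i)}/n_{k(i)}$, and minimize the weighted empirical error over $\mathcal H$. By symmetrization, the excess risk is at most
$$\sqrt2G+\mathbb E\langle\sigma,w\circ g\rangle.$$
Here $\sigma$ is a uniform sign vector, $\circ$ is the coordinatewise product, and $g$ is a pattern of $\mathcal H$ on the sample that maximizes the inner product.

We bound this expectation by chaining. Draw independent uniform $\xi_i\in[0,1]$, and let $S_t=\{i:\xi_i<tw_i^2\}$. Let $v_t$ be the VC dimension of $\mathcal H$ on $S_t$. The number of points of $S_t$ in a retained task $k$ is binomial with mean $\nu_k=\min\{n_k,tp_k^2/n_k\}$. By (2) and $\min\{a,b\}\le\sqrt{ab}$,
$$\mathbb Ev_t\le3\sup_d\sum_k\min\{d_k+1,\nu_k\}\le5\sqrt t\,G.$$

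Let $g^t$ agree with $g$ on $S_t$. At $i\notin S_t$, let it be the guess of Lemma A.1, with unit weights, on the positions $S_t\cup\{i\}$. Whether the guess on $S_t\cup\{i\}$ is wrong at $i$ is independent of $\xi_i$. Moreover, position $i$ lies in $S_t$ with probability $\min\{1,tw_i^2\}$, and $g_i^t=g_i$ when this probability is one. Lemma A.1 applied on $S_t$ therefore gives
$$\mathbb E\sum_iw_i^2\mathbb 1[g_i^t\ne g_i]\le\frac{\mathbb Ev_t}t\le\frac{5G}{\sqrt t}.\tag{9}$$

Suppose a vector $a$ takes at most $M$ values as $\sigma$ varies with all other randomness fixed. Cauchy–Schwarz and the subgaussian maximal inequality give
$$\mathbb E\langle\sigma,a\rangle\le C\sqrt{\mathbb E\|a\|_2^2\cdot\mathbb E\log(2M)}.\tag{10}$$

Use the levels $t_j=2^j/G^2$ for $0\le j\le J=\lceil2\log_2N\rceil$. Both $g^{t_j}$ and $g^{t_j}-g^{t_{j-1}}$ are determined by the restriction of $g$ to $S_{t_j}$. By Sauer's lemma, they take at most $(N+1)^{v_{t_j}}$ values.

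Since $\mathbb E\|w\|_2^2\le2G^2$, (10) bounds the contribution of $g^{t_0}$ by $CG\sqrt{\log(N+1)}$. By (9) and (10), the same bound holds for each increment. By (9), the remainder $g-g^{t_J}$ contributes at most $C(NG/\sqrt{t_J})^{1/2}\le CG$. Summing over the levels finishes the proof. ∎

### B.2 Proof of Theorem 5.2

We modify Lemma A.2, keeping its notation. Tasks with $w_k>1$ have $n_k<1$, and tasks with $w_k\le n^{-2}$ have total test mass at most $1/n$. Both kinds are covered by the last sum of (3). Divide the other tasks into $O(\log n)$ layers, each with weights within a factor two, and treat the layers separately.

Consider a layer with positions $I$. Let $U_{\beta,r}$ consist of all patterns in $\{\pm1\}^I$ with block vector $\beta$ and Hamming distance at most $r$ from $\mathcal H|_I$. At a block boundary, guess $f(x_i)$ as before. Otherwise use Lemma A.1 with unit weights on $U_{\beta,r}$, where $r$ is the larger of the distances of the two possible completions. If the true pattern has distance $\delta$, only $r=\delta$ and $r=\delta+1$ occur.

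Let $U_{\beta,r}$ shatter $T$. As before, $T$ has at most $2z_k$ positions in task $k$. So $\mathcal H|_T$ has VC dimension at most $A=\sup_d\sum_{k\text{ in the layer}}\min\{d_k,2z_k\}$. Balls of radius $r$ around $\mathcal H|_T$ cover $\{\pm1\}^T$, so Sauer's lemma gives
$$2^{|T|}\le\binom{|T|}{\le A}\binom{|T|}{\le r}.$$
The binary entropy of $1/10$ is less than $1/2$, so $|T|\le10\max\{A,r\}$. Also $T$ is empty if all $z_k$ in the layer vanish. The expected number of non-boundary errors in the layer is thus at most $20(A+\delta+\mathbb 1[\text{some }z_k\ge1])$.

For any fixed $h\in\mathcal H$, the distance $\delta$ is at most the number of mistakes of $h$ on $I$. Restore the weights, sum over layers, and average as in Lemma A.2. With $\Lambda=\log_2(N+1)$, the expected loss is at most $40\,\mathrm{OPT}$ plus $C\Lambda$ times the right side of (3).

The proof of Lemma A.3, with $t=\Lambda\tau$, now gives
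$$\mathbb E\mathcal L_p(f')\le C\tau\big(\mathrm{OPT}+\Lambda^2F(m)\big)+\frac C\tau\mathcal L_p(f)\qquad\text{for all }\tau\ge1.$$
The recursion of Section A.3 applies with $\mathrm{OPT}+\Lambda^2F_j$ in place of $F_j$. ∎

## C Proof of the Exact Law

*Proof of Theorem 6.1.* Allow unnormalized test weights. For $a\ge0$ and $q>0$, put $G_N(a,q)=NL_N(a\circ q,q)$.

*Bounds.* Theorem 3.2 gives $G_N(a,q)\le\max_{d\in\Pi}\langle a,d\rangle$. For large $N$, repeat the construction of Section A.4 with $\mu_k=1/(Nq_k)$. Each shattered point is unseen with probability $(1-1/N)^N$. Hence $\liminf_NG_N(a,q)\ge\max_d\langle a,d\rangle/(2\mathrm e)$.

*The limit exists and is independent of $q$.* Fix $q,q'>0$, $\delta\in(0,1)$ and $N>\delta^{-2}$. For large $N'$, put $\lambda_k=(1-\delta)Nq_k/(N'q_k')\le1$. Dilute any instance by drawing from $\mathcal D_k$ with probability $\lambda_k$, and returning $o_k$ otherwise.

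Among $N'$ examples from the diluted mixture $q'$, the number $M$ of undiluted draws is binomial with mean $(1-\delta)N$. Given $M$, these draws are i.i.d. from $\mathcal D_q$, and the others have a known law. So $N$ examples from $\mathcal D_q$ suffice to simulate the diluted sample conditioned on $M\le N$. By Chebyshev's inequality, this event has probability at least $1-1/(\delta^2N)$.

The diluted loss with weights $a\circ q'$ is at least $(1-\delta)N/N'$ times the original loss with weights $a\circ q$. Therefore
$$G_{N'}(a,q')\ge(1-\delta)\Big(1-\frac1{\delta^2N}\Big)G_N(a,q).$$
Let $N'\to\infty$, then $N\to\infty$, then $\delta\to0$. We get $\liminf G_{N'}(a,q')\ge\limsup G_N(a,q)$. As $q$ and $q'$ are arbitrary, there is a common limit $g(a)$.

*Convexity.* Represent a learner by sub-probabilities on the labels, one for each sample and test input. These arrays form a compact convex set, on which the risk of each instance is affine and continuous. By the minimax theorem, $L_N$ is the supremum of the Bayes risks of finitely supported priors on instances. The Bayes prediction is chosen separately at each input, so each Bayes risk is linear in the test weights, with nonnegative coefficients.

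Thus $g$ is monotone and sublinear. Its extension $a\mapsto g(a_+)$ to $\mathbb R^K$ is the support function of a compact convex set $V$. Subsets of shattered sets are shattered, so $\operatorname{conv}\Pi$ has support function $\max_d\langle a_+,d\rangle$. The bounds above give both inclusions. Taking $a_k=p_k/q_k$ proves the theorem. ∎

*Proof of Corollary 6.2.* Each task has a nontrivial input, so $V$ contains a positive vector, and Lemma A.4 identifies $q^*$. At $q=p$ the limit equals $\max_V|v|$. By Cauchy–Schwarz, $(\sum_k\sqrt{p_kv_k})^2\le|v|$, with equality exactly when $v$ is proportional to $p$. Hence the optimum equals $\max_V|v|$ exactly when some maximizer of $|v|$ is proportional to $p$. ∎

*Proof of Corollary 6.4.* Here $\max_d\langle a,d\rangle=s\max_ka_k+\sum_km_ka_k$, so Theorem 6.1 gives the lower bound.

For the upper bound, memorize the observed bits and guess the rest at random. Suppose a bit is read with probability $\tau$ under $\mathcal D_q$, and let $A$ be the largest $p_k/q_k$ among the tasks that can read it. This bit contributes at most $\frac12A\tau(1-\tau)^N\le A/(2\mathrm eN)$ to the loss. Summing over the bits gives the formula.

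Thus $V=\frac1{2\mathrm e}\operatorname{conv}\Pi$. The set in Corollary 6.2 is $(m+s\Delta_K)/(s+|m|)$, which gives both the criterion and its volume. ∎
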